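# SHARP MINIMAX RISK FOR DECREASING AND UNIMODAL DENSITIES

Claude

*Autonomous unpublished manuscript*

We study the minimax $\mathbb L^1$ risk, for $n$ i.i.d. observations, over the decreasing ($j=1$) or unimodal ($j=2$) densities bounded by $H$ on an interval of length $L$, with $HL>1$. Let $\sigma$ be a certain explicit function of $HL$, which lies between $\log HL$ and $4\log HL$. We prove that the risk is equivalent to $\kappa(j\sigma/n)^{1/3}$ whenever $\sigma/n\to0$ and $n\sigma^2\to\infty$, with a uniform polynomial bound on the remainder. The universal constant $\kappa$ is defined by a Gaussian problem and satisfies $0.457<\kappa<0.985$. We also find the order of the risk for all $n$ and all $HL>1$, and we divide by four the explicit upper bound of Birgé (1987a) for unimodal densities, under his restrictions on $n$ and $HL$.

## 1. Introduction.

Fix an interval of length $L$ and a number $H$ with $B=HL>1$. Let $\Theta_1$ be the class of nonincreasing densities on this interval which are bounded by $H$, and $\Theta_2$ the corresponding class of unimodal densities, the mode being unknown. For $n$ i.i.d. observations the minimax risks are

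$$R_n^{(j)}=\inf_{\hat f}\sup_{f\in\Theta_j}\mathbb E_f\|\hat f-f\|_1,\qquad j=1,2.$$

They depend on $H$ and $L$ only through $B$, so we take the interval to be $[0,1]$ and the bound to be $B$. With $S=\log(1+B)$, Birgé (1987a) proved that

$$\tfrac14(S/n)^{1/3}\le R_n^{(2)}\le 11\,(S/n)^{1/3}\qquad\text{if } S\ge5/4,\ n\ge220S. \tag{1.1}$$

He asked how the ratio between these bounds could be reduced, and whether $\log B$ can replace $S$ when $B$ is near one.

Our purpose is to give bounds whose ratio tends to one. They involve two quantities. The first measures the size of the class:

$$\sigma=\min_{-1/(B-1)<\beta<1}\int_0^B\frac{y\,dy}{[1+\beta(y-1)]^2}
=\min_{t>-1}\Big(1+\frac Bt\Big)^2\Big[\log(1+t)-\frac t{1+t}\Big], \tag{1.2}$$

the last expression being extended by continuity at $t=0$. The second comes from isotonic regression. With $Z$ standard normal in $\mathbb R^m$, put

$$M(m,V)=\inf_{\hat\theta}\ \sup_{V\ge\theta_1\ge\dots\ge\theta_m\ge0}\mathbb E\|\hat\theta(\theta+Z)-\theta\|_1,\qquad
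\kappa_m=\sup_{V>0}\frac{M(m,V)}{m^{2/3}V^{1/3}},\qquad \kappa=\sup_m\kappa_m. \tag{1.3}$$

Finally, write

$$\varepsilon=(j\sigma/n)^{1/3},\qquad \gamma=\varepsilon(1+1/\sigma).$$

Our main result (Theorem 4) is that, for an absolute constant $C$, all $n\ge1$, all $B>1$ and $j=1,2$,

$$\boxed{\ \Big|\frac{R_n^{(j)}}{(j\sigma/n)^{1/3}}-\kappa\Big|\le C\gamma^{1/12},\qquad 0.457<\kappa<0.985.\ } \tag{1.4}$$

In particular, $n^{1/3}R_n^{(j)}$ converges to $\kappa(j\sigma)^{1/3}$ for fixed $B$. The bound $B$ may also vary with $n$, since $\gamma\to0$ as soon as $\sigma/n\to0$ and $n\sigma^2\to\infty$. We deduce that the risk is always of order

$$\min\{1,\ \log B,\ (n^{-1}\log B)^{1/3}\},$$

which settles the question about $B$ near one. We also show that one estimator, using neither $H$ nor the interval, attains the limit on every fixed class.

We do not evaluate $C$, so (1.4) gives no numerical bound for moderate samples. For these we prove separately that a simple histogram replaces $11$ by $11/4$ in (1.1).

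The closest earlier work after (1.1) is also due to Birgé. For decreasing densities, Birgé (1987b) obtained the upper bound $1.89(S/n)^{1/3}+0.20(S/n)^{2/3}$ from a histogram with geometrically growing bins. This is within a factor of ten of his lower bound. Birgé (1989) showed that the Grenander estimator attains the same order without tuning, and Birgé (1997) extended this to an unknown mode. Robust procedures are studied by Baraud, Halconruy and Maillard (2022). These results determine the risk up to a constant factor. Groeneboom (1985) found the exact limiting risk of the Grenander estimator at a fixed smooth density, but this does not give a minimax constant. To our knowledge, even the convergence of $n^{1/3}R_n^{(j)}$ was not known. Exact constants are classical for quadratic loss over ellipsoids [Efroimovich and Pinsker (1982)], and Donoho and Johnstone (1998) described sharp risks over Besov bodies through auxiliary Gaussian problems, as we do here.

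Section 2 gives the lower bound. We place independent copies of problem (1.3) along an extremal density; they play the part of the two-point perturbations of unequal sizes in Birgé (1987a). In Section 3 we solve the same Gaussian problem on each block of a partition and add up the risks by Hölder's inequality. Both bounds involve the same number $\kappa_m$, and Section 4 compares them. The proofs of the propositions, and of the bound for the histogram, are in the Appendix.

Throughout, $c$ and $C$ denote positive absolute constants whose values may change. As in Birgé (1987a), estimators need not be densities. They may be randomized, which does not change the minimax risk since the loss is convex. We often use

$$(1+\sigma)/n\le\varepsilon^2\gamma,\qquad \varepsilon\le\gamma. \tag{1.5}$$

## 2. Lower bounds for the risk.

We first record the properties of $\sigma$ and $M$. From now on $\beta$ is the minimizer in (1.2) and $w(y)=1+\beta(y-1)$. Thus $w>0$ on $[0,B]$, and $\int_0^1w(f(x))\,dx=1$ for every density $f$ on $[0,1]$. The increasing change of variable $u=y/w(y)$ gives

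$$\frac{y\,dy}{w(y)^2}=\frac{u\,du}{1-\beta u}. \tag{2.1}$$

**PROPOSITION 1.** *The function $p(y)=y/(\sigma w(y)^3)$ is a probability density on $[0,B]$ with mean one. Moreover,*

$$B/2\le w(B)\le B,\qquad \log B\le\sigma\le4\log B,\qquad |\beta|\le1+4/\sigma .$$

*The ratio $\sigma/\log B$ tends to $4$ as $B\to1$ and to $1$ as $B\to\infty$.*

It follows that the relation $f^*\big(\int_y^Bp\big)=y$ defines an element $f^*$ of $\Theta_1$. This is the density we shall perturb.

**PROPOSITION 2.** *We have $M(m,V')\ge\min(1,V'/V)M(m,V)$ and $\kappa_m\ge\kappa_1>0$. If $-a_0=-1.01879\ldots$ is the largest zero of the derivative of the Airy function, then*

$$0.457<\tfrac49a_0^{3/2}\le\kappa\le(3/\pi)^{1/3}<0.985 .$$

To pass from counts to Gaussian variables we use Theorem 4 of Brown, Carter, Low and Zhang (2004). Let $X$ be Poisson with mean $\mu>0$, and let $U$ be independent of $X$ and uniform on $[-\frac12,\frac12)$. The *root transform* $Y=2\,\mathrm{sgn}(X+U)|X+U|^{1/2}$ determines $X$, and their theorem states that

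$$\mathsf h^2\big(\mathcal L(Y),\,\mathcal N(2\sqrt\mu,1)\big)\le C/\mu, \tag{2.2}$$

where $\mathsf h$ is the $\mathbb L^2$ distance between the square roots of the densities. Recall that $\mathsf h^2$ is subadditive over independent coordinates and that $\mathsf h$ bounds the total variation distance.

**THEOREM 1.** *For all $m,n\ge1$, $B>1$ and $j=1,2$,*

$$R_n^{(j)}\ge(\kappa_m-Cm\sqrt\gamma\,)\,\varepsilon .$$

PROOF. Put $\eta=\sqrt\gamma$. Since $\kappa_m<1$, we may assume that $m\eta$ is smaller than any prescribed absolute constant. We write $a\simeq b$ when $|a/b-1|\le C\eta$.

Fix $V$ such that $\rho=M(m,V)/(m^{2/3}V^{1/3})\ge\kappa_1/2$. It is enough to prove the bound with $\rho$ in place of $\kappa_m$. Since $M(m,V)\le\min(m,mV)$, we have $cm^{-1/2}\le V\le Cm$, and hence $M(m,V)\ge c\sqrt m$. Set $\tau=m^{1/3}V^{2/3}\varepsilon$. Then

$$\tau(1+4/\sigma)\le Cm\eta^2\le\eta/4. \tag{2.3}$$

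*The perturbations.* Define $y_0=B$, $w_k=w(y_k)$ and $y_{k+1}=y_k-\tau w_k$. Stop at the first index $K$ for which $y_K/w_K<\tau/\eta$. This index is finite because $w$ is bounded away from zero on $[0,B]$, and positive because $y_0/w_0\ge1$. For $k<K$,

$$(1-\eta)y_k\le y_{k+1}<y_k,\qquad w_{k+1}=(1-\beta\tau)w_k\simeq w_k .$$

In particular, $y_{K-1}/w_{K-1}\le2\tau/\eta\le1/2$. By (2.1) and (2.3),

$$\int_0^{y_{K-1}}\frac{y\,dy}{w(y)^2}\le\frac{4\tau^2}{\eta^2}\le Cm^2\eta^2\sigma. \tag{2.4}$$

Let $x_k=\int_{y_k}^Bp$. For $j=1$, consider the functions $g$ with the following properties:

- $g=B$ on $[0,x_1)$ and $g=f^*$ on $[x_K,1]$;
- on each block $[x_k,x_{k+1})$, $1\le k<K$, the function $g$ is nonincreasing, takes its values in $[y_k,y_{k-1}]$, and is constant on each of $m$ equal bins.

Such a function is nonincreasing, and $f^*\le g\le\min\{B,(1-\eta)^{-2}f^*\}$. For $j=2$, take two of these functions and put $g(x)=g_1(1-2x)$ for $x<1/2$ and $g(x)=g_2(2x-1)$ for $x\ge1/2$. In both cases block $k$ occurs $j$ times, with length $(x_{k+1}-x_k)/j$, and $s=\int g$ satisfies

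$$1\le s\le1+C\eta,\qquad g/s\in\Theta_j. \tag{2.5}$$

*The Poisson problem.* Suppose that we observe a Poisson process with intensity $\nu g$, where $\nu=(1+\eta)n$. The mean count in a bin of block $k$ is $\lambda_k$ times the value of $g$ there, with

$$\lambda_k=\frac{\nu(x_{k+1}-x_k)}{jm}\simeq\frac{n\tau y_k}{jm\sigma w_k^2}=\frac{V^2y_k}{\tau^2w_k^2}.$$

Parametrize the block by the vector $\theta$ whose coordinates are twice the square roots of these means. It ranges over all vectors, monotone in a given direction, with coordinates in an interval of length

$$V_k=2\sqrt{\lambda_k}\,(\sqrt{y_{k-1}}-\sqrt{y_k})\simeq V .$$

The smallest possible mean, $\mu_k=\lambda_ky_k$, satisfies $\sqrt{\mu_k}\simeq Vy_k/(\tau w_k)\ge V/\eta$.

In problem (1.3) the parameter space is compact, the action space may be taken compact, and the loss and the model are continuous. By the minimax theorem [Wald (1950)], some prior has Bayes risk $M(m,V_k)$. Put a translate of this prior on each copy of block $k$, independently for all blocks.

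Given an estimator $\hat g$, estimate the mean of each bin by the integral of $\nu\hat g$ over that bin, truncated to the possible range. Let $\hat\theta$ be the corresponding estimator of $\theta$. The loss of $\hat g$ on the block is at least $\nu^{-1}\sqrt{\mu_k}\,\|\hat\theta-\theta\|_1$.

Under the prior, all data other than the $m$ counts of this block act as a randomization, and the counts are functions of their root transforms. Since $\|\hat\theta-\theta\|_1\le mV_k$, (2.2) shows that the Bayes risk of $\hat\theta$ is at least

$$M(m,V_k)-CmV_k\sqrt{m/\mu_k}\ \ge\ (1-C\eta)M(m,V)-Cm^{3/2}\eta\ \ge\ (1-Cm\eta)M(m,V).$$

Furthermore,

$$\frac j\nu\sum_{k=1}^{K-1}\sqrt{\mu_k}\simeq\frac{jV}{n\tau^2}\sum_{k=1}^{K-1}\frac{y_k}{w_k^2}\,\tau w_k\simeq\frac{jV}{n\tau^2}\int_{y_{K-1}}^B\frac{y\,dy}{w(y)^2}.$$

Using (2.4), we obtain

$$\sup_g\mathbb E\|\hat g-g\|_1\ge(1-Cm\eta)\frac{j\sigma V M(m,V)}{n\tau^2}=(1-Cm\eta)\rho\varepsilon. \tag{2.6}$$

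*Return to $n$ observations.* Let $\hat f$ have maximal risk $r$ on $\Theta_j$. We may assume $\|\hat f\|_1\le2$, since otherwise the zero function has smaller loss. Let $T$ be the number of points of the process. Apply $\hat f$ to $n$ of them chosen at random, put $\hat f=0$ if $T<n$, and set $\hat g=(T/\nu)\hat f$. Then

$$\mathbb E\|\hat g-g\|_1\le2\,\mathbb E|T/\nu-s|+s\,[r+\mathbb P(T<n)]\le(1+C\eta)r+Cn^{-1/2}+C/(n\eta^2),$$

by (2.5) and Chebyshev's inequality. By (1.5), the last two terms are at most $C\eta\varepsilon$. Comparison with (2.6) finishes the proof. □

## 3. Upper bounds for the risk.

We need a Gaussian rule which knows neither the range of the vector nor its direction of monotonicity. Fix $m\ge4$ and put $q=m+2$ and $A=3\sqrt{\log q}$.

**PROPOSITION 3.** *There is a measurable map $\psi:\mathbb R^q\to\mathbb R^q$ with $\|\psi(y)-y\|_\infty\le A$ such that, for every monotone $\theta\in\mathbb R^q$,*

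$$\mathbb E\|\psi(\theta+Z)-\theta\|_1\le\kappa_mq^{2/3}|\theta_1-\theta_q|^{1/3}+Cq^{2/3}A .$$

Suppose first that we observe a Poisson process with intensity $\nu f$. Take $N$ disjoint subintervals of $[0,1]$, called blocks, and cut each into $q$ equal bins. For a block $I$, let $Y$ be the vector of root transforms of its $q$ counts. On the $i$th bin of $I$ define

$$\hat f=\frac{q\,\psi_i(Y)^2}{4\nu|I|}. \tag{3.1}$$

Let $\bar f$ be the average of $f$ on each bin. Outside the blocks put $\hat f=\bar f=0$. Write $F(I)=\int_If$ and $W=\big(\sum_IF(I)^{1/3}\big)^{3/4}$. By Hölder's inequality, $W^2\le N$.

**PROPOSITION 4.** *For any choice of blocks and any $f\in\Theta_j$,*

$$\mathbb E\|\hat f-f\|_1\le(\kappa_m+Cq^{-1/5})\Big(\frac{j\sigma}\nu\Big)^{1/3}+\|f-\bar f\|_1+C\Big[\frac{q^{1/5}W}{\sqrt\nu}+q\sqrt{\frac{1+\sigma}\nu}+\frac{q^2N}\nu\Big].$$

The leading term does not depend on the blocks, which only have to make the other terms small. We shall use geometric meshes, as in Birgé (1987a, b). When $B$ is large we center the mesh at an estimated mode. The idea that accuracy in Kolmogorov distance is enough for this purpose is from Birgé (1997). We need it in the following form.

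**PROPOSITION 5.** *Let $f,g\in\Theta_2$ have distribution functions $F,G$, and let $z$ be a mode of $g$. Then some $f_1\in\Theta_2$ with mode $z$ satisfies $\|f-f_1\|_1\le4\|F-G\|_\infty$.*

**THEOREM 2.** *If $m\ge4$ and $(m+2)^2\gamma\le1$, then*

$$R_n^{(j)}\le\big(\kappa_m+Cm^{-1/5}+Cm\sqrt\gamma\,\big)\,\varepsilon .$$

PROOF. By (1.5), $n\ge\gamma^{-3}\ge q$. Reserve $n_0=\lceil n/q\rceil$ observations as a pilot sample for choosing the blocks. Let $\nu=(1-3/q)n\ge n/2$, draw an independent Poisson variable $T$ with mean $\nu$, and apply (3.1) to the next $T$ observations. If $T>n-n_0$, use the zero function. By Chebyshev's inequality, this adds at most $q^2/n$ to the bound of Proposition 4, and this amount is absorbed in its last term.

To control the bias, write $f=\int_0^B\mathbf 1_{J_y}\,dy$, where $J_y=\{f>y\}$ is an interval. If the bins containing the endpoints of $J_y$ have lengths $l_y$ and $l'_y$, then

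$$\|f-\bar f\|_1\le\frac12\int_0^B(l_y+l'_y)\,dy, \tag{3.2}$$

empty level sets contributing nothing.

Put $h=q^{4/5}\gamma\le1$. The *mesh with origin $z$ and offset $d$* has cut points $z\pm d[(1+h)^k-1]$, $k\ge0$. Its block containing $x$ has length at most $h(|x-z|+d)$. We claim that the blocks can be chosen so that

$$\mathbb E\|f-\bar f\|_1\le C(q^{-1/5}+\sqrt{q\gamma}\,)\varepsilon,\qquad W^2/\nu\le Cq^{-4/5}\varepsilon^2,\qquad N/\nu\le C\gamma\varepsilon. \tag{3.3}$$

The theorem follows by inserting (3.3) and (1.5) in Proposition 4 and using $q^2\gamma\le q\sqrt\gamma$.

*Case $B\ge2$.* Here $\sigma\ge\log2$ and $\gamma\le C\varepsilon$. In a countable $\mathbb L^1$-dense subset of $\Theta_2$, choose $g$ to minimize, within $1/n$, the Kolmogorov distance to the empirical distribution of the pilot sample. The inequality of Dvoretzky, Kiefer and Wolfowitz (1956) gives

$$\mathbb E\|F-G\|_\infty\le Cn_0^{-1/2}\le C\sqrt{q\gamma}\,\varepsilon .$$

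Partition $[0,1]$ by the mesh whose origin is a mode $z$ of $g$ and whose offset is $1/B$. Then $W^2\le N\le C\sigma/h$, and (1.5) gives the last two bounds of (3.3).

Let $f_1$ be as in Proposition 5. The endpoints of each of its level sets $J_y$ are within $|J_y|$ of $z$. Therefore (3.2) gives

$$\|f_1-\bar f_1\|_1\le\frac hq\int_0^B(|J_y|+1/B)\,dy=\frac{2h}q\le Cq^{-1/5}\varepsilon .$$

Since $\|f-\bar f\|_1\le\|f_1-\bar f_1\|_1+2\|f-f_1\|_1$, the first bound of (3.3) follows.

*Case $B<2$.* Put $d=B-1$. Then $c\sigma\le d\le C\sigma$, so that $c\varepsilon\le d\gamma\le C\varepsilon$. Use offset $d$, with origin $0$ on $[0,\frac12]$ and origin $1$ on $[\frac12,1]$. By (3.2),

$$\|f-\bar f\|_1\le\frac h{2q}\int_0^B(1-|J_y|+2d)\,dy\le\frac{3hd}q\le Cq^{-1/5}\varepsilon .$$

On each half, the block lengths are bounded by a geometric progression with ratio $1+h$ and largest term at most $2h$. As $F(I)\le2|I|$, we get $\sum_IF(I)^{1/3}\le Ch^{-2/3}$, that is, $W^2\le C/h$. Also $N\le Ch^{-1}\log(2/d)\le C/(hd)$. Together with (1.5), these bounds give (3.3). □

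For an explicit bound we use a simpler estimator, a histogram whose cells are cut at order statistics, in the tradition of Van Ryzin (1973). Fix an integer $k\ge1$.

1. Replace each observation, independently with probability $1/10$, by a uniform point of $[0,1]$.
2. Draw $D$ uniformly from $\{1,\dots,k\}$, and cut $[0,1]$ at the order statistics whose ranks are congruent to $D$ modulo $k$.
3. On each cell $I$, made of $k_I$ of the $n+1$ spacings, spread the mass $k_I/(n+1)$ uniformly. Call the result $\tilde g$, and put $\tilde f=(10\tilde g-1)/9$.

No estimate of the mode is needed.

**THEOREM 3.** *For all $n,k\ge1$ and $f\in\Theta_j$,*

$$\mathbb E\|\tilde f-f\|_1\le\frac{10}9\Big[\frac{j(k+1)\log(1+9B)}{2n}+\sqrt{\frac2\pi\Big(\frac1k+\frac1n\Big)}\ \Big]. \tag{3.4}$$

*If $S\ge5/4$ and $n\ge220S$, the choice $k=\lceil0.28(n/S)^{2/3}\rceil$ gives $R_n^{(2)}\le\frac{11}4(S/n)^{1/3}$.*

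## 4. Evaluation of the minimax risk.

**THEOREM 4.** *For all $n\ge1$, $B>1$ and $j=1,2$,*

$$\big|R_n^{(j)}-\kappa\varepsilon\big|\le C\gamma^{1/12}\varepsilon .$$

*Moreover, $0\le\kappa-\kappa_m\le Cm^{-1/5}$ for all $m$.*

PROOF. Fix $B$ and let $n\to\infty$ in Theorems 1 and 2. For all $m'\ge1$ and $m\ge4$ we find

$$\kappa_{m'}\le\liminf R_n^{(j)}/\varepsilon\le\limsup R_n^{(j)}/\varepsilon\le\kappa_m+Cm^{-1/5}.$$

This proves the second assertion, the cases $m<4$ being trivial. Theorems 1 and 2 now give

$$|R_n^{(j)}/\varepsilon-\kappa|\le C(m^{-1/5}+m\sqrt\gamma)$$

under the conditions of Theorem 2. If $\gamma$ is below a suitable absolute constant, $m=\lceil\gamma^{-5/12}\rceil$ satisfies these conditions and yields the result.

For larger $\gamma$, estimate $f$ by the uniform density. Since $(f-1)_+\le(1-1/B)f$, we have

$$R_n^{(j)}\le2(1-1/B)\le2\min(1,\sigma)\le\frac{4\sigma}{1+\sigma}=\frac{4\varepsilon}\gamma. \tag{4.1}$$

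Thus $R_n^{(j)}/\varepsilon$ is bounded, and it suffices to enlarge $C$. □

**COROLLARY 1.** *For all $n\ge1$, $B>1$ and $j=1,2$,*

$$c\le\frac{R_n^{(j)}}{\min\{1,\ \log B,\ (n^{-1}\log B)^{1/3}\}}\le C .$$

PROOF. By Proposition 1 we may replace the denominator by $\min(1,\sigma,\varepsilon)$. The upper bound follows from (4.1), together with Theorem 4 when $\gamma\le1$.

By Theorem 4 there is an absolute $\gamma_0>0$ such that $R_n^{(j)}\ge\kappa\varepsilon/2$ whenever $\gamma\le\gamma_0$. If $\gamma>\gamma_0$, let $n'>n$ be the first sample size for which the corresponding $\gamma'$ is at most $\gamma_0$. Then $\gamma'\ge\gamma_0/2$, and

$$R_n^{(j)}\ge R_{n'}^{(j)}\ge\frac{\kappa\gamma'}2\,\frac\sigma{1+\sigma}\ge c\min(1,\sigma).\qquad\square$$

**COROLLARY 2.** *There is a sequence of estimators, depending on the observations only, whose maximal risk over $\Theta_j$ is $(1+o(1))R_n^{(j)}$ as $n\to\infty$, for $j=1,2$, every fixed interval and every fixed $H$ with $HL>1$.*

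PROOF. For large $n$ take $q=\lceil\log n\rceil$, and split the sample as in the proof of Theorem 2. As blocks, take $N=\lceil n^{1/3}q^{-4/5}\rceil$ equal parts of the convex hull of the pilot sample. The estimator is equivariant under changes of location and scale, so we may assume that the interval is $[0,1]$.

The expected mass outside the blocks is $2/(n_0+1)$. The bias inside them is at most $B/(Nq)$, by the argument for (3.2). Since $W^2\le N$, Proposition 4 bounds the risk by $\kappa\varepsilon+o(n^{-1/3})$, uniformly on $\Theta_j$. Now apply Theorem 4. □

## 5. Remarks.

REMARK 1. When $\gamma\to0$, the ratio $R_n^{(2)}/R_n^{(1)}$ tends to $2^{1/3}$. The unimodal densities used in Theorem 1 all have mode $1/2$. Hence, to first order, an unknown mode is exactly as difficult as a mode known to be at the center.

REMARK 2. For absolutely continuous $f\in\Theta_1$, Hölder's inequality gives

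$$\int|ff'|^{1/3}\le\Big(\int w(f)\Big)^{2/3}\Big(\int\frac{f|f'|}{w(f)^2}\Big)^{1/3}\le\sigma^{1/3},$$

with equality for $f^*$. Thus $\sigma^{1/3}$ is the maximum of the functional which appears in Groeneboom's limit theorem. Remark 6 of Birgé (1987a) reports that a hyperbola attains this maximum, but that is not exact. For $B=3/2$ we have $\beta=0$, $f^*(x)=\frac32\sqrt{1-x}$ and $\sigma=9/8$, whereas the hyperbola gives about $0.76$ in place of $9/8$.

## 6. Conclusion.

When $\sigma/n\to0$ and $n\sigma^2\to\infty$, the first-order minimax risk for both classes is determined by the explicit function $\sigma$ and the single number $\kappa$. Three questions are left open.

- What is the value of $\kappa$? We have the bounds of Proposition 2 and the approximation by the finite-dimensional constants $\kappa_m$, but no closed form.
- What is the true order of the remainder? We do not claim that the exponent $1/12$ is optimal.
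- Can a simple estimator attain $\kappa$? Ours requires nearly minimax rules for problem (1.3).

## APPENDIX

PROOF OF PROPOSITION 1. The integral in (1.2) has a positive second derivative in $\beta$ and tends to infinity at both ends of the range. Its minimizer is therefore unique and is a smooth function of $B$. The second expression in (1.2) results from the substitution $t=\beta B/(1-\beta)$.

At the minimum, $\int_0^By(y-1)w^{-3}\,dy=0$. Hence

$$\int_0^By^2w^{-3}\,dy=\int_0^Byw^{-3}\,dy=\int_0^Byw^{-2}\,dy=\sigma,$$

which proves the assertion on $p$.

Let $u_B=B/w(B)$. By (2.1), $u/[\sigma(1-\beta u)]$ is a probability density on $[0,u_B]$, with mean $\sigma^{-1}\int y^2w^{-3}\,dy=1$. This density is increasing, so $1\le u_B\le2$. This gives the bounds on $w(B)$.

Differentiating the minimum with respect to $B$ gives $B\sigma'(B)=u_B^2\in[1,4]$. The trial value $-1/(2(B-1))$ for $\beta$ shows that $\sigma\le4B(B-1)$, so $\sigma\to0$ as $B\to1$. Integration yields $\log B\le\sigma\le4\log B$. It follows that $|\beta|\le\max\{1,1/(B-1)\}\le1+4/\sigma$.

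As $B\to1$, the inequality $\sigma\ge\int_0^1u(1-\beta u)^{-1}du$ forces $\beta\to-\infty$. The density above then becomes uniform, so $u_B\to2$ and $\sigma/\log B\to4$. Finally, any fixed trial value $b\in(0,1)$ gives $\sigma\le b^{-2}\log(1+bB/(1-b))$. Letting $B\to\infty$ and then $b\to1$ gives the other limit. □

PROOF OF PROPOSITION 2. Clearly $M$ is nondecreasing in $V$. If $r<1$, multiplying the data by $r$ and adding independent Gaussian noise of variance $1-r^2$ produces an observation of $r\theta$ with unit noise. Thus $M(m,rV)\ge rM(m,V)$. Restricting to constant vectors gives $M(m,V)\ge\sqrt m\,M(1,V\sqrt m)$, and hence $\kappa_m\ge\kappa_1>0$.

*Upper bound.* Let $\theta(t)$ equal $\theta_i$ on $(i-1,i]$, $V$ for $t\le0$, and $0$ for $t>m$. By adding independent Brownian bridges to the data, and simulating outside $[0,m]$, we can generate a white noise observation of $\theta(\cdot)$ on the line. Smooth it with the kernel $h^{-1}(1-|t|/h)_+$, and estimate $\theta_i$ by the average of the result over $(i-1,i]$.

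The smoothed function has integrated absolute bias at most $Vh/3$ and pointwise variance $2/(3h)$. Consequently

$$M(m,V)\le\min_{h>0}\Big[\frac{Vh}3+m\sqrt{\frac4{3\pi h}}\ \Big]=(3/\pi)^{1/3}m^{2/3}V^{1/3}.$$

*Lower bound.* We integrate by parts along a vector field, as in the van Trees inequality of Gill and Levit (1995). The boundary condition is carried by the field rather than by the prior; compare Young (2026). The Airy function enters as in the minimization of Fisher information under an absolute moment constraint [see Ernst (2017)].

Take $V=m$, and let $\theta$ be uniform on the simplex $m\ge\theta_1\ge\dots\ge\theta_m\ge0$. Let $\hat\theta$ be any estimator with values in $[0,m]^m$. Put

$$b(x)=\min(1,x,m-x),\qquad u_\xi(x)=b(x)e^{-|x-\xi|}.$$

For fixed $i$, the Lipschitz field $v(\theta)=(u_{\theta_i}(\theta_k))_{k\le m}$ is tangent to every face of the simplex. Indeed, $v_k=v_{k+1}$ when $\theta_k=\theta_{k+1}$, and $v_k=0$ when $\theta_k\in\{0,m\}$.

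Let $\chi$ be a $C^1$ function with bounded derivative. Apply the divergence theorem in $\theta$ to $\chi(\theta_i-\hat\theta_i(y))\,e^{-|y-\theta|^2/2}\,v(\theta)$, and integrate in $y$. With $\Delta=\theta_i-\hat\theta_i$, this gives

$$\mathbb E[b(\theta_i)\chi'(\Delta)]=-\mathbb E[\chi(\Delta)Q],\qquad
Q=b'(\theta_i)+\sum_{k\ne i}u'_{\theta_i}(\theta_k)+\langle v,Z\rangle. \tag{A.1}$$

Now choose $i$ uniformly at random. Then $\xi=\theta_i$ is uniform on $[0,m]$, and the other coordinates form, up to order, an independent uniform sample of size $m-1$. Since $\int_0^mu_\xi'=0$,

$$\mathbb EQ^2=\mathbb E\Big[b'(\xi)^2+b(\xi)^2+\frac{m-1}m\int_0^m\big((u_\xi')^2+u_\xi^2\big)\Big]\longrightarrow1+2\int_{\mathbb R}e^{-2|x|}dx=3$$

as $m\to\infty$. Since $-2\chi Q\le\chi^2+Q^2$ and $\mathbb P(b(\xi)\ne1)\to0$, (A.1) implies

$$\mathbb E[2\chi'(\Delta)-\chi(\Delta)^2]\le3+o(1),$$

uniformly in $\hat\theta$.

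Take $\Psi(x)=\mathrm{Ai}\big(3|x|/(2\sqrt{a_0})-a_0\big)$, which is positive and $C^2$, and put $\chi=-2\Psi'/\Psi$. The derivative $\chi'$ is bounded, because $\mathrm{Ai}''(x)=x\,\mathrm{Ai}(x)$ and $\mathrm{Ai}'(x)/\mathrm{Ai}(x)=-\sqrt x+O(1/x)$ at $+\infty$. Moreover,

$$2\chi'(x)-\chi(x)^2=-4\Psi''(x)/\Psi(x)=9-\tfrac{27}2a_0^{-3/2}|x| .$$

Thus $\mathbb E|\Delta|\ge\frac49a_0^{3/2}-o(1)$. The Bayes risk of $\hat\theta$ is $m\,\mathbb E|\Delta|$, so $\kappa\ge\liminf M(m,m)/m\ge\frac49a_0^{3/2}$. □

PROOF OF PROPOSITION 3. Write $Y=\theta+Z$ and $V=|\theta_1-\theta_q|$. Let $[a,b]$ be the smallest interval with integer endpoints containing $Y_1\pm A$ and $Y_q\pm A$. The rule $\psi^\downarrow$ keeps $Y_1$ and $Y_q$. To the $m$ other coordinates it applies an estimator whose risk, over nonincreasing vectors with values in $[a,b]$, is at most $M(m,b-a)+1$. Only countably many such estimators are needed. Define $\psi^\uparrow$ in the same way for nondecreasing vectors.

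Let $D_k(y)=\sum_{i\le k}(y_i-\bar y)$, where $\bar y$ is the mean of the coordinates. If $\max_kD_k(Y)>A\sqrt q$, use $\psi^\downarrow$. Otherwise, if $\min_kD_k(Y)<-A\sqrt q$, use $\psi^\uparrow$. In the remaining case use the constant vector $\bar Y$. Finally truncate the $i$th coordinate to $[Y_i-A,Y_i+A]$. This defines $\psi$.

The event

$$\Omega=\{\max_i|Z_i|\le A,\ \max_k|D_k(Z)|\le A\sqrt q\}$$

satisfies $\mathbb P(\Omega^c)\le4qe^{-A^2/2}=4q^{-7/2}$. The loss is always at most $qA+\|Z\|_1$. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes at most $C$ to the risk.

Suppose that $\theta$ is nonincreasing; the other case is treated in the same way. On $\Omega$ the truncation does not increase the loss, and $\psi^\uparrow$ is not selected, because $D_k(\theta)\ge0$. If the constant vector is selected on $\Omega$, then

$$\|\theta-\bar\theta\|_1=2\max_kD_k(\theta)\le4A\sqrt q,$$

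so the loss is at most $4A\sqrt q+q|\bar Z|$.

It remains to bound the loss of $\psi^\downarrow$. Condition on $Z_1$ and $Z_q$, with $|Z_1|,|Z_q|\le A$. Then all the $\theta_i$ lie in $[a,b]$, and $b-a\le V+4A+2$. Hence

$$\mathbb E\big[\|\psi^\downarrow(Y)-\theta\|_1\mathbf 1_\Omega\big]\le\kappa_mm^{2/3}(V+4A+2)^{1/3}+1+2A .$$

Adding these contributions proves the result. □

PROOF OF PROPOSITION 4. For a block $I$, let $r_I=\mathbb E\int_I|\hat f-\bar f|$. Let $\mu_i$ be its mean counts and $\theta_i=2\sqrt{\mu_i}$. The root transform of a count $X$ is within $\sqrt2$ of $2\sqrt X$, and $\mathbb E(\sqrt X-\sqrt{\mathbb EX})^2\le1$. Therefore $\mathbb E(\psi_i-\theta_i)^2\le CA^2$, both for the root transforms and for Gaussian data. Since

$$|\psi_i^2/4-\mu_i|\le\sqrt{\mu_i}\,|\psi_i-\theta_i|+(\psi_i-\theta_i)^2/4,$$

every block satisfies

$$r_I\le\frac1\nu\sum_i\sqrt{\mu_i}\,\mathbb E|\psi_i-\theta_i|+\frac{Cq^2}\nu\le CA\sqrt{\frac{qF(I)}\nu}+\frac{Cq^2}\nu. \tag{A.2}$$

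Also, for any family $\mathcal S$ of blocks, Hölder's inequality gives

$$\sum_{\mathcal S}\sqrt{F(I)}\le W\Big(\sum_{\mathcal S}F(I)\Big)^{1/4}. \tag{A.3}$$

Put $\eta=q^{-1/5}$ and fix a mode of $f$. Let $a=a_I$ and $b=b_I$ be the infimum and supremum of $f$ on the interior of $I$. Call $I$ *regular* if its interior does not contain the mode, $a>0$, and each of $y$ and $w(y)$ varies by a factor of at most $1+\eta$ on $[a,b]$.

*Regular blocks.* Put $\lambda=\nu|I|/q$. The vector $\theta$ is monotone, $\lambda a\le\mu_i\le\lambda b$, and $|\theta_1-\theta_q|\le(b-a)\sqrt{\lambda/a}$. For any two distributions $P,P'$ and any function $\ell$, the Cauchy–Schwarz inequality gives

$$|P\ell-P'\ell|\le\mathsf h(P,P')\big[(P\ell^2)^{1/2}+(P'\ell^2)^{1/2}\big].$$

Apply this to $\ell=\|\psi-\theta\|_1$. By (2.2), replacing the root transforms by $\theta+Z$ changes its expectation by at most $CqA\sqrt{q/(\lambda a)}$. Proposition 3 and the first inequality in (A.2) now yield

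$$r_I\le\kappa_m\Big[\frac{|I|^2b^{3/2}(b-a)}{\nu a^{1/2}}\Big]^{1/3}+Cq^{1/6}A\sqrt{\frac{F(I)}\nu}+\frac{Cq^2}\nu .$$

By regularity, the first term is at most

$$\kappa_m(1+C\eta)\,\nu^{-1/3}\Big(\int_Iw(f)\Big)^{2/3}\Big(\int_a^b\frac{y\,dy}{w(y)^2}\Big)^{1/3}.$$

The intervals $(a_I,b_I)$ of the regular blocks cover each level at most $j$ times, and $\int_0^1w(f)=1$. By Hölder's inequality, the first terms therefore add up to at most $\kappa_m(1+C\eta)(j\sigma/\nu)^{1/3}$. By (A.3), the second terms add up to at most $Cq^{1/5}W/\sqrt\nu$.

*Other blocks.* We use the second inequality in (A.2). Its terms $Cq^2/\nu$ add up to at most $Cq^2N/\nu$, so only the square roots need attention.

First consider the blocks with $b\le q^{-4}$ and, if $\beta<0$, those with $w(b)\ge q^4$. The former have total mass at most $q^{-4}$. On the latter we have $w(f)\ge q^4$ and $f<1$, so their total mass is also at most $q^{-4}$, by Markov's inequality. By (A.3), these blocks contribute at most $CAq^{-1/2}W/\sqrt\nu\le CW/\sqrt\nu$.

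Among the remaining irregular blocks, at most one has the mode in its interior. Note that $w(b)/w(a)\le b/a$ if $\beta\ge0$. Hence, on each of the others, one of the functions

$$\log\max(f,\,q^{-4}/2)\qquad\text{or, if }\beta<0,\qquad\log\min(w(f),\,2q^4)$$

oscillates by at least $\log(1+\eta)$. Both functions are monotone on each side of the mode. Their ranges have lengths at most $\log(2Bq^4)$ and $\log(4q^4)$ respectively, since $w(B)\ge1/2$.

There are thus at most $C\eta^{-1}(1+\sigma)\log q$ remaining blocks. The sum of $\sqrt{F(I)}$ over them is at most the square root of their number. Their contribution is therefore at most

$$CA^2q^{3/5}\sqrt{(1+\sigma)/\nu}\le Cq\sqrt{(1+\sigma)/\nu}.$$

Adding the bias $\|f-\bar f\|_1$ completes the proof. □

PROOF OF PROPOSITION 5. Let $x_0$ be a mode of $f$. There is nothing to prove if $x_0=z$, and by symmetry we may assume $x_0<z$. Choose $u\in[0,x_0]$ to maximize the mean of $f$ over $[u,z]$, and call this mean $a$. Since $f$ is nonincreasing after $x_0$, we have $\int_x^z(f-a)\le0$ for all $x\in[0,z]$, with equality at $u$. It follows that $f\le a$ on $[0,u)$. Also $f\le a$ on $(z,1]$.

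Let $f_1=a$ on $[u,z]$ and $f_1=f$ elsewhere. Then $f_1\in\Theta_2$, and it has mode $z$. The function $\Delta(x)=\int_u^x(f-a)$ is nonnegative on $[u,z]$, and $\{f>a\}$ is a subinterval of $[u,z]$ up to a null set. Hence

$$\|f-f_1\|_1=2\int(f-a)_+\le2\max\Delta .$$

Now $\Delta$ is the difference between $F$ and its chord over $[u,z]$. The function $G$ is convex there, so it lies below its own chord. Therefore $\Delta\le2\|F-G\|_\infty$. □

PROOF OF THEOREM 3. The modified observations have density $g=(9f+1)/10$; let $G$ be their distribution. The total variation of $\log g$ on $(0,1)$ is at most $j\log(1+9B)$. Let $\bar g$ be the average of $g$ on each cell. Since $\|\tilde f-f\|_1=\frac{10}9\|\tilde g-g\|_1$, it is enough to bound the distances from $\bar g$ to $\tilde g$ and to $g$.

*Stochastic error.* Given $D$, the mass $G(I)$ of a cell is distributed as $\Gamma_{k_I}/\Gamma_{n+1}$, where the $\Gamma_l$ are the partial sums of independent standard exponential variables. This ratio is independent of $\Gamma_{n+1}$. By Jensen's inequality and Stirling's bound, with $l=k_I$,

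$$\mathbb E|(n+1)G(I)-l|\le\mathbb E|\Gamma_l-l|=\frac{2l^{l+1}e^{-l}}{l!}\le\sqrt{2l/\pi}.$$

The $k_I$ add up to $n+1$, and the expected number of cells is $1+n/k$. By the Cauchy–Schwarz inequality, $\mathbb E\|\tilde g-\bar g\|_1$ is at most the square root appearing in (3.4).

*Bias.* If $a\le g\le b$ on a cell $I$, with $a<b$, and $g$ has mean $t$ there, convexity gives

$$\frac1{G(I)}\int_I|g-t|\le\frac{2(b-t)(t-a)}{t(b-a)}\le2\,\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\le\frac12\log\frac ba .$$

Thus, if $I(x)$ is the cell containing $x$,

$$\|g-\bar g\|_1\le\frac12\int_{(0,1)}G(I(x))\,|d\log g|(x).$$

Fix $x$, put $u=G([0,x])$, and let $r$ be the number of observations to the left of $x$. Given $r$, each of the $r+1$ gaps into which they cut $[0,x]$ has mean mass $u/(r+1)$. Averaging over $D$, at most $(k+1)/2$ of these gaps belong to $I(x)$. Since $r$ is binomial with parameters $n$ and $u$, we have $\mathbb E[u/(r+1)]\le1/(n+1)$. The same argument applies to the right of $x$. Hence $\mathbb EG(I(x))\le(k+1)/(n+1)$, and (3.4) follows.

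*Numerical bound.* Let $j=2$ and $s=(S/n)^{1/3}\le220^{-1/3}<0.1657$. Since $S\ge5/4$, we have $\log(1+9B)\le S+\log9\le2.76S$ and $1/n\le0.8s^3$. The two terms in the bracket of (3.4) are at most

$$2.76\,(0.28+2s^2)\,s\le0.925\,s\qquad\text{and}\qquad s\sqrt{\frac2\pi\Big(\frac1{0.28}+0.8s\Big)}\le1.536\,s .$$

Finally, $\frac{10}9(0.925+1.536)<\frac{11}4$. □

## REFERENCES

BARAUD, Y., HALCONRUY, H. and MAILLARD, G. (2022). Robust density estimation with the $\mathbb L_1$-loss. Applications to the estimation of a density on the line satisfying a shape constraint. arXiv:2205.10524.

BIRGÉ, L. (1987a). Estimating a density under order restrictions: Nonasymptotic minimax risk. *Ann. Statist.* **15** 995–1012.

BIRGÉ, L. (1987b). On the risk of histograms for estimating decreasing densities. *Ann. Statist.* **15** 1013–1022.

BIRGÉ, L. (1989). The Grenander estimator: A nonasymptotic approach. *Ann. Statist.* **17** 1532–1549.

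BIRGÉ, L. (1997). Estimation of unimodal densities without smoothness assumptions. *Ann. Statist.* **25** 970–981.

BROWN, L. D., CARTER, A. V., LOW, M. G. and ZHANG, C.-H. (2004). Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Ann. Statist.* **32** 2074–2097.

DONOHO, D. L. and JOHNSTONE, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* **26** 879–921.

DVORETZKY, A., KIEFER, J. and WOLFOWITZ, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.* **27** 642–669.

EFROIMOVICH, S. YU. and PINSKER, M. S. (1982). Estimation of square-integrable probability density of a random variable. *Problems Inform. Transmission* **18** 175–189.

ERNST, P. A. (2017). Minimizing Fisher information with absolute moment constraints. *Statist. Probab. Lett.* **129** 167–170.

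GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

GROENEBOOM, P. (1985). Estimating a monotone density. In *Proc. Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer* **2** 539–555. Wadsworth, Belmont, Calif.

VAN RYZIN, J. (1973). A histogram method of density estimation. *Comm. Statist.* **2** 493–506.

WALD, A. (1950). *Statistical Decision Functions*. Wiley, New York.

YOUNG, E. H. (2026). The augmented van Trees inequality. arXiv:2603.04686.
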